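# A short convergence proof for extrapolated iterative hard thresholding with a strongly convex smooth term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao, Dong, Hou, Shen, Zhang and Zhang introduced the extrapolated proximal iterative hard thresholding (EPIHT) algorithm and its line-search version (EPIHT-LS). These minimize a weighted $\ell_0$ norm plus a strongly convex function with Lipschitz gradient. Using the Kurdyka–Łojasiewicz property, they proved that both algorithms converge linearly to a local minimizer. We give a short, self-contained proof of this theorem under the same assumptions. One descent inequality yields the convergence, the rate and the local minimality. The proof needs no subdifferentials, subsequences, thresholding formula or identification of the support. It also works without strong convexity when the smooth term is a convex quadratic that is bounded below.

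*Keywords:* $\ell_0$ regularization; iterative hard thresholding; extrapolation; local minimizer; linear convergence.

## 1. Introduction

In image restoration, an image $u$ has to be recovered from noisy linear measurements $f=Au+\epsilon$. The measurements rarely determine $u$ in a stable way, so one also asks that $u$ have a sparse representation.

### 1.1. Image restoration by $\ell_0$ minimization

Let $W$ be a wavelet tight frame transform. Bao et al. [1] recover $u=W^\top x$ from the balanced model

$$\min_{x\in\mathbb R^n}\ \|\boldsymbol\lambda\cdot x\|_0+\frac12\|AW^\top x-f\|_D^2+\frac\kappa2\|(\mathrm{Id}-WW^\top)x\|^2+\frac t2\|x\|^2. \tag{1}$$

Here $\|\boldsymbol\lambda\cdot x\|_0$ is the sum of the weights $\lambda_i\ge0$ over the nonzero components $[x]_i$ of $x$. Also $\|v\|_D^2=v^\top Dv$ with $D$ positive definite, and $\kappa>0$. The last term, with $t>0$, is included for the sake of the convergence analysis.

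They propose two algorithms, EPIHT and EPIHT-LS, and analyze them with the two middle terms of (1) replaced by any convex function that is bounded below and has a Lipschitz gradient. Their main result is that the iterates converge to a local minimizer [1, Theorem 3.5] at a linear rate [1, Theorem 3.13].

### 1.2. Motivations

The proof in [1] follows the Kurdyka–Łojasiewicz (KL) scheme of Bolte, Sabach and Teboulle [2]. It establishes descent, bounds a limiting subgradient, studies the set of cluster points, and applies a uniform KL inequality on that set. To obtain the rate, it then shows that the support is eventually constant and uses the KL inequality again on the resulting subspace.

The closest arguments we know that avoid the KL property concern related algorithms. Lu [7, Theorem 3.3] treats the method without extrapolation. He bounds the nonzero components away from zero by the thresholding formula, deduces that the support stops changing, and then applies the convergence theory of the projected gradient method. Zhang and Zhang [11, Theorem 2.6] take this route for a scheme with a different restart test, which extrapolates only within the current support. They obtain convergence of the whole sequence for a constant extrapolation weight. Wu, Wei and Bian [10] add a dry friction term to the algorithm and obtain convergence to an approximate local minimizer. These three results do not require strong convexity, and they do not state the theorem of [1].

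In [1] and [7], the rate is derived after convergence has been proved and the support has been identified. We show that the rate can be proved first, and that both earlier stages then become unnecessary.

### 1.3. Our contributions

The usual descent inequality compares the new iterate with the extrapolated point $y_k$. We compare it instead with a point on the segment from $y_k$ to the minimizer of the smooth term on the support of $y_k$. This shows that every iteration lowers the objective by a fixed fraction of the optimality gap on that support, *whether or not the support changes*. The objective minus this gap takes only finitely many values, which forces the gap to decay geometrically.

Even a direct adaptation of Lu's argument to EPIHT would need a descent estimate, a lower bound on the nonzero components, stabilization of the supports, and a rate estimate for the reduced iteration. Lemma 3.2 and the finiteness observation replace all four. The same proof gives an explicit rate (Corollary 3.3) and permits $t=0$ in model (1) (Corollary 4.1).

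Several ingredients come from earlier work. Testing a surrogate along the segment towards a minimizer is Nesterov's device for convex composite problems [9]. Separation of stationary values plays a similar role to our finiteness observation in the error bound theory of Luo and Tseng [8]. The finiteness of the set of supports is a familiar tool in hard thresholding [3, 5], and minima of finitely many well-behaved functions are studied in [4, 6]. Lemma 2.1 and the triangle inequality for the extrapolation step are from [1]. The final case distinction for local minimality is standard; see, e.g., [10, Proposition 3.1]. Our contribution is the way these ideas are combined, and no result of these papers is assumed below.

### 1.4. Organization

Section 2 states the model and the algorithms. Section 3 proves the theorem and then sharpens the rate. Section 4 treats quadratic models with $t=0$, and Section 5 concludes.

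## 2. Proximal iterative hard thresholding methods

### 2.1. Model and algorithms

As in [1], consider

$$\min_{x\in\mathbb R^n}H(x):=\|\boldsymbol\lambda\cdot x\|_0+G(x),\qquad G(x):=F(x)+\frac t2\|x\|^2. \tag{2}$$

**Assumption.** The function $F$ is convex, differentiable and bounded below, and $\nabla F$ is $L$-Lipschitz. The weights satisfy $\lambda_i\ge0$. Except in Section 4, $t>0$.

Convexity of $F$ and the Lipschitz bound give the two textbook inequalities

$$\frac t2\|x-y\|^2\le G(x)-G(y)-\langle\nabla G(y),x-y\rangle\le\frac{L+t}2\|x-y\|^2. \tag{3}$$

For $\tau>0$, the surrogate of $H$ at $y$ is

$$S_\tau(x,y):=\|\boldsymbol\lambda\cdot x\|_0+G(y)+\langle\nabla G(y),x-y\rangle+\frac\tau2\|x-y\|^2 .$$

It is lower semicontinuous and coercive in $x$, so it has a minimizer. If there are several, any one may be used. We now recall the algorithms of [1], indexing each parameter by the iterate it produces.

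**EPIHT Algorithm**

Fix $0<a<b$, weights $0\le\omega_k\le\omega<1$, and a starting point $x_{-1}=x_0$. For $k=1,2,\dots$:

1. Set $y_k=x_{k-1}+\omega_k(x_{k-1}-x_{k-2})$. If $H(y_k)>H(x_{k-1})$, reset $y_k=x_{k-1}$.
2. Pick $\sigma_k\in(a,b)$, set $\tau_k=L+t+\sigma_k$, and take $x_k\in\arg\min_xS_{\tau_k}(x,y_k)$.

**EPIHT-LS Algorithm**

Fix also $0<\eta<1$ and $0<\tau_{\min}\le\tau_{\max}$, and replace step 2 by the following.

2′. Pick $\sigma_k\in(a,b)$ and $\tau_k^0\in[\tau_{\min},\tau_{\max}]$. For $\tau=\tau_k^0,\ \tau_k^0/\eta,\ \tau_k^0/\eta^2,\dots$, compute $\hat x\in\arg\min_xS_\tau(x,y_k)$, until

$$H(\hat x)+\frac{\sigma_k}2\|\hat x-y_k\|^2\le S_\tau(\hat x,y_k). \tag{4}$$

Let $(\tau_k,x_k)$ be the accepted pair $(\tau,\hat x)$.

To treat the two algorithms together, put $T=L+t+b$ for EPIHT and $T=\max\{\tau_{\max},(L+t+b)/\eta\}$ for EPIHT-LS.

**Lemma 2.1.** *The line search terminates. For both algorithms and every $k\ge1$,*

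$$H(x_k)+\frac a2\|x_k-y_k\|^2\le S_T(u,y_k)\qquad\text{for all }u\in\mathbb R^n. \tag{5}$$

*Proof.* By the upper bound in (3), condition (4) holds whenever $\tau\ge L+t+\sigma_k$. So the line search terminates, and in both algorithms $(\tau_k,x_k)$ satisfies (4) with $\tau_k\le T$. Now use $\sigma_k>a$ and $S_{\tau_k}(x_k,y_k)\le S_{\tau_k}(u,y_k)\le S_T(u,y_k)$. □

## 3. Convergence analysis

### 3.1. Preliminaries

For $y\in\mathbb R^n$, define the set of penalized zero components and the corresponding subspace by

$$I(y):=\{i:\lambda_i>0,\ [y]_i=0\},\qquad C(y):=\{x:[x]_i=0\text{ for all }i\in I(y)\}.$$

Then $y\in C(y)$ and $\|\boldsymbol\lambda\cdot y\|_0=\sum_{i\notin I(y)}\lambda_i$. Every $x\in C(y)$ satisfies $\|\boldsymbol\lambda\cdot x\|_0\le\|\boldsymbol\lambda\cdot y\|_0$.

Since $G$ is strongly convex, it has a unique minimizer $z_k$ on $C(y_k)$. We write

$$g_k:=G(y_k)-G(z_k)\ge0,\qquad \theta:=t/T\in(0,1).$$

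### 3.2. Global convergence

The following theorem contains Theorems 3.5 and 3.13 of [1].

**Theorem 3.1.** *Let the Assumption hold with $t>0$, and let $\{x_k\}$ be generated by EPIHT or EPIHT-LS from any starting point. Then $\{x_k\}$ converges to a local minimizer $\bar x$ of $H$. Moreover, there are $K>0$ and $r\in(0,1)$ such that $\|x_k-\bar x\|\le Kr^k$ for all $k\ge0$.*

The proof rests on one inequality.

**Lemma 3.2.** *For every $k\ge1$,*

$$H(y_{k+1})+\frac a2\|x_k-y_k\|^2\le H(y_k)-\theta g_k. \tag{6}$$

*Proof.* The point $u=y_k+\theta(z_k-y_k)$ lies in $C(y_k)$, so $\|\boldsymbol\lambda\cdot u\|_0\le\|\boldsymbol\lambda\cdot y_k\|_0$. Using $T\theta=t$ and then the lower bound in (3), we get

$$S_T(u,y_k)\le H(y_k)+\theta\Big(\langle\nabla G(y_k),z_k-y_k\rangle+\frac t2\|z_k-y_k\|^2\Big)\le H(y_k)-\theta g_k .$$

Combine this with (5) and with $H(y_{k+1})\le H(x_k)$, which step 1 of the algorithms guarantees. □

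*Proof of Theorem 3.1.*

**The gap decays geometrically.** By (6), the sequence $H(y_k)$ is nonincreasing. It is bounded below, so it has a finite limit $H_*$, and then (6) gives $g_k\to0$. The number

$$H(y_k)-g_k=\|\boldsymbol\lambda\cdot y_k\|_0+\min_{C(y_k)}G$$

depends only on the set $I(y_k)$, so it takes finitely many values. It tends to $H_*$, and therefore equals $H_*$ for all large $k$. Subtracting $H_*$ from both sides of (6) gives

$$g_{k+1}+\frac a2\|x_k-y_k\|^2\le(1-\theta)g_k\qquad\text{for all large }k. \tag{7}$$

Hence both $g_k$ and $\|x_k-y_k\|^2$ are $O((1-\theta)^k)$.

**The iterates converge linearly.** Fix $r$ with $\max\{\omega,\sqrt{1-\theta}\}<r<1$, and choose $c>0$ such that $\|x_k-y_k\|\le cr^k$ for all $k\ge1$. With or without a reset,

$$\|x_k-x_{k-1}\|\le\|y_k-x_{k-1}\|+\|x_k-y_k\|\le\omega\|x_{k-1}-x_{k-2}\|+cr^k .$$

Since $x_0=x_{-1}$, induction gives $\|x_k-x_{k-1}\|\le Mr^k$ with $M=cr/(r-\omega)$. Thus $x_k$ converges to some $\bar x$, and $\|x_k-\bar x\|\le Mr^{k+1}/(1-r)$. Also $y_k\to\bar x$.

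**The limit is a local minimizer.** By continuity, $\bar x$ has a neighborhood $U$ in which

$$I(x)\subseteq I(\bar x)\qquad\text{and}\qquad G(x)>G(\bar x)-\lambda_i\ \text{ for all }i\in I(\bar x).$$

Let $x\in U$. If some $i\in I(\bar x)$ is not in $I(x)$, then $\|\boldsymbol\lambda\cdot x\|_0\ge\|\boldsymbol\lambda\cdot\bar x\|_0+\lambda_i$, and so $H(x)>H(\bar x)$.

Otherwise $I(x)=I(\bar x)$. For large $k$ we have $y_k\in U$, so $I(y_k)\subseteq I(x)$, that is, $x\in C(y_k)$. Hence $G(x)\ge G(y_k)-g_k$, and letting $k\to\infty$ gives $G(x)\ge G(\bar x)$. The penalties at $x$ and $\bar x$ are equal, so $H(x)\ge H(\bar x)$. □

This completes the proof of the main result of [1]. The remaining results are by-products.

### 3.3. Convergence rate

The rate $r$ above was taken larger than $\omega$. This dependence on $\omega$ can be removed.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, $\|x_k-\bar x\|=O\big((1-t/T)^{k/2}\big)$. The implied constant may depend on the sequence.*

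*Proof.* The gradient $\nabla G(z_k)$ is orthogonal to $C(y_k)$, so (3) gives $\frac t2\|y_k-z_k\|^2\le g_k$. Hence $z_k\to\bar x$. Since $z_k$ is determined by $I(y_k)$, it takes finitely many values, so $z_k=\bar x$ for large $k$. By (7), for large $k$,

$$\|x_k-\bar x\|\le\|x_k-y_k\|+\|y_k-z_k\|\le\big(\sqrt{2/a}+\sqrt{2/t}\big)\sqrt{g_k}.$$

Finally, $g_k=O((1-t/T)^k)$. □

**Remark 1.** Identification of the support now follows from the theorem. For large $k$, local minimality and (5) give $H(\bar x)\le H(x_k)\le S_T(\bar x,y_k)$, and the right side tends to $H(\bar x)$. Thus $H(x_k)\to H(\bar x)$, and so $\|\boldsymbol\lambda\cdot x_k\|_0\to\|\boldsymbol\lambda\cdot\bar x\|_0$. Since $I(x_k)\subseteq I(\bar x)$ for large $k$, the two sets are eventually equal.

## 4. The balanced model with $t=0$

The proof of Theorem 3.1 does not need to know in advance that the iterates are bounded. For this reason the last term of (1) can be dropped.

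**Corollary 4.1.** *Let $t=0$, and let $F$ be a convex quadratic function that is bounded below, as in (1). Then the conclusions of Theorem 3.1 hold for both algorithms.*

*Proof.* Lemma 2.1 is valid for $t=0$. In Sections 3.1 and 3.2, strong convexity served only to provide a minimizer $z_k$ of $G$ on $C(y_k)$ such that

$$G(z_k)-G(y_k)-\langle\nabla G(y_k),z_k-y_k\rangle\ge\frac\mu2\|z_k-y_k\|^2, \tag{8}$$

with $\mu=t$. It therefore suffices to obtain (8) for some fixed $\mu\in(0,T)$, and to run the same proof with $\theta=\mu/T$.

Let $Q$ be the Hessian of $G=F$. For a coordinate subspace $C$, let $C'$ be the orthogonal complement of $C\cap\ker Q$ in $C$. Since $Q$ is positive semidefinite, its quadratic form is positive definite on $C'$. There are finitely many $C$, so a single $\mu\in(0,T)$ satisfies $d^\top Qd\ge\mu\|d\|^2$ for all $C$ and all $d\in C'$.

Take $C=C(y_k)$, and let $z_k$ minimize $G$ on $y_k+C'$, where $G$ is strongly convex. Along any direction in $\ker Q$, the function $G$ is affine and bounded below, hence constant. So $z_k$ minimizes $G$ on all of $C$. The left side of (8) equals $\frac12d^\top Qd$ with $d=z_k-y_k\in C'$, which proves (8). □

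## 5. Conclusions and perspectives

For a strongly convex smooth term, the linear convergence of EPIHT and EPIHT-LS to a local minimizer follows from inequality (6) and the finiteness of the set of supports. The same argument covers convex quadratics that are bounded below, including the balanced model with $t=0$.

The argument does not bound the index from which (7) holds, and its rate does not show any gain from extrapolation. Quantifying that gain would require more information about the extrapolation step than the two inequalities used here, $H(y_k)\le H(x_{k-1})$ and $\|y_k-x_{k-1}\|\le\omega\|x_{k-1}-x_{k-2}\|$.

## References

[1] C. Bao, B. Dong, L. Hou, Z. Shen, X. Zhang, and X. Zhang. Image restoration by minimizing zero norm of wavelet frame coefficients. *Inverse Problems*, 32(11), 2016.

[2] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146:459–494, 2014.

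[3] C. Cartis and A. Thompson. A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. arXiv:1309.5406, 2013.

[4] M. N. Dao and M. K. Tam. Union averaged operators with applications to proximal algorithms for min-convex functions. arXiv:1807.05810, 2018.

[5] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49(6):2543–2563, 2011.

[6] G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. arXiv:1602.02915, 2016.

[7] Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. arXiv:1211.0056, 2012.

[8] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46:157–178, 1993.

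[9] Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

[10] F. Wu, J. Wei, and W. Bian. Extrapolated hard thresholding algorithms with finite length for composite $\ell_0$ penalized problems. arXiv:2501.08719, 2025.

[11] X. Zhang and X. Zhang. An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization. arXiv:1709.01668, 2017.
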